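# Estimating Endogenous Spillover Effects from Arbitrarily Sampled Connections and Counts of Treated Neighbours

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes depend on neighbours' outcomes, corrections for sampled network data typically need a model of how links form or go missing. We show that, in a randomised experiment on a network with bounded degrees, counts of neighbours in each treatment arm can replace both. The sample may omit true links and include false ones in any pattern fixed before treatment. For the spatial autoregressive model with a non-negative spillover effect, we give a closed-form estimator with error of order $\sqrt n/n^*$, where $n$ is the number of sampled links and $n^*$ is their total true weight. With logistic doses, the same rate holds in stable models on undirected networks where each individual has their own unknown smooth, bounded, increasing response, provided doses can move every outcome across a common interval. A three-arm price design extends the approach to discrete choices with multiple equilibria, if the least or greatest equilibrium is played and choices ignore neighbours when the good is free or unavailable. The results hold on a single network with arbitrarily correlated unobservables.

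**Keywords:** Networks, Sampling, Peer Effects, Aggregated Relational Data

**JEL Codes:** C21, C31, C93

## 1 Introduction

Network data are rarely complete. Surveys cap the number of friends a respondent may name, firms disclose only their largest customers, and researchers often treat everyone in a village as connected. The resulting errors are not random. Respondents name their closest friends, who tend to know one another and to share unobserved traits.

Marray (2025) shows that such sampling rules bias spillover estimates even under random assignment. That paper asks whether cheap aggregate information can remove the bias without a model of network formation. When outcomes depend on neighbours' *treatments*, it obtains corrections from the question "How many friends do you have?". Endogenous spillovers, where outcomes depend on neighbours' *outcomes* (Manski, 1993), are harder because treatment travels along paths of every length. There, the proposed correction involves the outcomes of unsampled neighbours, and its implementation assumes independence between sampled and unsampled links. More general structural models are left open.

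We show that one further question, "How many of your friends were treated?", removes the need for any assumption on why links are missing. Let $G$ be the true network, $x$ the treatments and $y$ the outcomes. In the linear model,

$$\operatorname{Cov}\Big(\sum_k g_{ik}y_k,\;x_j\Big)=\operatorname{Cov}\Big(y_i,\;\sum_k g_{kj}x_k\Big).$$

The left side is the first stage of the usual instrumental variables estimator, and involves the outcomes of all of $i$'s neighbours. The right side involves only $i$'s outcome and $j$'s count. The identity holds for every pair, linked or not. Sampled links therefore only have to point to pairs for which the covariance is non-zero. Missing and false links reduce precision but do not invalidate the moment.

We prove three theorems, all for networks with bounded weighted degrees. Let $n$ be the number of sampled links and $n^*$ their total true weight.

Theorem 1 covers the spatial autoregressive model with a non-negative spillover effect and a non-zero direct effect. A ratio of two sums estimates the spillover effect with error of order $\sqrt n/n^*$. This is the parametric rate when a fixed share of sampled links are real. We also give confidence intervals, an extension to contextual effects under a rank condition, and a matching lower bound for estimators that use only the individuals on sampled links.

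Theorem 2 drops the functional form. Each individual responds to their dose plus the spillover through their own unknown smooth, bounded, increasing function. The network must be undirected, best responses must be a contraction, and doses must be able to move each outcome across a common interval. With logistic doses, a closed-form estimator attains the same rate, and no response function is estimated.

Theorem 3 drops continuity, contraction and symmetry, and so covers adoption games with cascades and multiple equilibria. It needs an unweighted network, a three-arm price design, play of the least or greatest equilibrium, and choices that ignore neighbours when the good is free or unavailable. The estimator is root-$n$ consistent when a fixed share of sampled links are real links between price-sensitive individuals. We know of no counterpart to Theorems 2 and 3 even for a fully observed network.

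The counts must be collected, so the results are mainly a guide to designing experiments. In a directed network, the count runs over the individuals whom the respondent influences. If respondents could report their neighbours' outcomes accurately, ordinary instrumental variables would suffice in the linear model. But test scores, savings and sales are usually private, whereas the experimenter knows the assignments before any outcome is realised.

Our paper contributes to the literature on mismeasured networks (Chandrasekhar and Lewis, 2016; Griffith, 2022). Existing estimators of endogenous effects use an estimable distribution for the network (Boucher and Houndetoungan, 2025; Sun and Zhang, 2026), random misclassification (Lewbel et al., 2025), low-rank or sparse structure (Hayes and Levin, 2026; Li et al., 2026), or many small networks (Lewbel et al., 2023). For binary games, Qi (2026) uses a dense dyadic logit network with randomly sampled respondents, and Leung (2019) limits the strength of interactions. Counts of contacts are normally used to fit a formation model (Breza et al., 2020). The closest proposal is by Tseng (2026), who suggests asking for the number of treated contacts in order to measure exposure to *treatment* directly. Boucher and Houndetoungan (2025) also consider observed aggregates of neighbours' covariates, alongside a formation model. Our contribution is to show that such counts identify the effect of neighbours' *outcomes* with no such model.

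We borrow several tools. Centring shocks at their design means follows Borusyak and Hull (2023). Section 3 combines integration over a special regressor (Lewbel, 2000), score weighting (Stoker, 1986) and Slutsky symmetry, which Allen and Rehbeck (2019) use for identification in demand models. Deleting one individual from the network is the cavity method (Mézard and Montanari, 2009). Section 4 uses conditional centring in place of weak dependence, as in Comets and Janžura (1998) and Chatterjee (2007).

Section 2 treats linear models, Section 3 smooth nonlinear models, and Section 4 discrete choices. Proofs are in the appendix.

## 2 Theory for linear models

### 2.1 Setup

There are $N$ individuals. The true network is a matrix $G$, where $g_{ij}$ is the weight that $i$ places on $j$. Write $d_i=\sum_jg_{ij}$. The researcher observes a sampled network $H$.

**Assumption 1 (networks).** $G$ has non-negative entries and $H$ has entries in $\{0,1\}$. Both have zero diagonals, and row and column sums at most $K$. Both are fixed before treatment is assigned.

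We condition on $G$ and $H$ throughout, and assume nothing about how they are related. Define

$$n=\sum_{i,j}h_{ij},\qquad n^*=\sum_{i,j}h_{ij}g_{ij}.$$

If $G$ is unweighted, $n^*$ is the number of sampled links that are real. Outcomes follow

$$y=\lambda Gy+\beta x+\gamma Gx+\epsilon, \tag{1}$$

and the parameter of interest is $\lambda$. Let $M=(I-\lambda G)^{-1}$.

**Assumption 2 (linear model).**

- **A:** The $x_i$ are i.i.d. from a known distribution with mean $p$, variance $\sigma^2>0$, kurtosis $\kappa$ and finite sixth moment. The vector $x$ is independent of $\epsilon$. Write $\tilde x_i=x_i-p$.
- **B:** $E\epsilon_i^2\le K$. The spectral radius of $\lambda G$ is below one, and the absolute row and column sums of $M$ are at most $K$.
- **C:** The researcher observes $s_j=\sum_kg_{kj}\tilde x_k+\nu_j$. The reporting errors satisfy $E(\nu\mid x,\epsilon)=0$ and $\|E(\nu\nu'\mid x,\epsilon)\|\le K$.

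The errors $\epsilon_i$ need not have mean zero or be independent. They absorb covariates, group effects and any traits that determine links.

**Example – classroom, fixed choice design.** Friendship is mutual and each child names a best friend. Each child also reports their number of friends and their number of treated friends. Then $s_j$ is the second answer minus $p$ times the first, and $n^*=n$.

**Example – village, group membership.** The researcher links everyone in the same hamlet and asks the same two questions. Many sampled links are false, and no one is asked for a name.

**Example – linear-in-means model.** Suppose $G$ averages over mutual friends, individual $k$ has $d_k^0\ge1$ friends, and treatment is binary. Having collected the $d_k^0$, the researcher independently puts each $k$ on a list with probability $p+\tilde x_k/d_k^0$. Let $s_j$ be the number of $j$'s friends on the list minus $pd_j^0$. This satisfies Assumption 2-C when numbers of friends are bounded.

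Below, $c$ and $C$ are positive constants. They may depend on the coefficients, the design and the bounds in the assumptions, but not on $N$, the networks or the unobservables. We write $\langle A,D\rangle=\sum_{i,j}A_{ij}D_{ij}$, use $\|\cdot\|$ for the Euclidean and operator norms, and set a ratio to zero if its denominator is zero.

### 2.2 Degrees do not determine the bias

Let $\gamma=0$ and $\beta\neq0$. Suppose everyone has three friends and names one, who names them back. The researcher regresses $y$ on $(Hy,x)$ using instruments $(H\tilde x,\tilde x)$. The population coefficient on $Hy$ is $\langle H,M\rangle/\operatorname{tr}M$.

If the network consists of cliques of four, this coefficient equals $\lambda/(1-2\lambda)$. If it consists of complete bipartite groups with three on each side, it equals $\lambda/(1-6\lambda^2)$. At $\lambda=0.2$ these are $0.333$ and $0.263$. The sampled links and all degrees are the same in both cases. The difference comes from unsampled paths between named friends.

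### 2.3 A count-based estimator

The count contains exactly the missing information about these paths.

**Proposition 1.** Make Assumptions 1 and 2. For all $i$ and $j$,

$$E\big[(Gy)_i\tilde x_j\big]=E[y_is_j],\qquad E\big[(Gx)_i\tilde x_j\big]=E[\tilde x_is_j].$$

Consequently,

$$E\big[y_i(\tilde x_j-\lambda s_j)-\tilde x_i(\beta\tilde x_j+\gamma s_j)\big]=0. \tag{2}$$

Every path from $j$ to $i$ ends with a step into $i$ and begins with a step out of $j$. The usual regression groups paths by their last step, which requires the outcomes of $i$'s neighbours. Equation (2) groups them by their first step, which requires only the treatments of $j$'s neighbours.

When $\gamma=0$, summing (2) over sampled links suggests

$$\hat\lambda=\frac{\sum_{i,j}h_{ij}\,y_i\,\tilde x_j}{\sum_{i,j}h_{ij}\,y_i\,s_j}. \tag{3}$$

This is a regression of own treatment on the count, with the outcomes of sampled neighbours as the instrument.

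**Theorem 1.** Make Assumptions 1 and 2, with $\gamma=0$, $\beta\ne0$, $\lambda\ge0$ and $n^*>0$. For every $t>0$, the estimator (3) satisfies

$$\Pr\Big(|\hat\lambda-\lambda|>t\,\frac{\sqrt n}{n^*}\Big)\le\frac{C}{t^2}+\frac{Cn}{(n^*)^2}. \tag{4}$$

For $\lambda<0$, the same bound holds with $|\langle H,MG\rangle|$ in place of $n^*$, if this is non-zero.

For $\lambda\ge0$, the estimator is thus consistent whenever $n^*/\sqrt n\to\infty$. This allows almost all true links to be missing and almost all sampled links to be false. Outcomes and counts are needed only for individuals on sampled links.

Contextual effects require additional instruments, as they do when the network is observed (Bramoullé et al., 2009). Take three fixed matrices $A_1,A_2,A_3$ with bounded absolute row and column sums, such as $I$, $H$ and $H^2$.

**Proposition 2.** Make Assumptions 1 and 2. Let $Z=(A_1\tilde x,A_2\tilde x,A_3\tilde x)$. Suppose the smallest singular value of $N^{-1}E[Z'(Gy,x,Gx)]$ is bounded away from zero. Then the solution of

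$$y'A_r\tilde x=\hat\lambda\,y'A_rs+\hat\beta\,\tilde x'A_r\tilde x+\hat\gamma\,\tilde x'A_rs,\qquad r=1,2,3,$$

is within $O_p(N^{-1/2})$ of $(\lambda,\beta,\gamma)$.

A researcher who observed $Gy$ and $Gx$ and used the same instruments would need the same rank condition.

### 2.4 Asymptotic distribution and sharpness

The variance of (3) depends on the unobserved network, but it has an observable upper bound.

**Proposition 3.** Make the assumptions of Theorem 1 with $\lambda\ge0$ and $\nu=0$. Condition on $\epsilon$, and replace the bound on $E\epsilon_i^2$ by $N^{-1}\sum_i\epsilon_i^4\le K$. Let $v_N^2=\operatorname{Var}\big(y'H(\tilde x-\lambda s)\big)$. If $n^*/N$ and $v_N^2/N$ are bounded away from zero, then

$$\frac{y'Hs}{v_N}\,(\hat\lambda-\lambda)\xrightarrow{d}N(0,1).$$

If also $\lambda\|G\|\le\bar\rho$, the interval

$$\hat\lambda\pm z_{1-\alpha/2}\,(1+\bar\rho)\,\sigma\sqrt{\max(2,\kappa)}\;\frac{\|H'y\|}{|y'Hs|}$$

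has asymptotic coverage at least $1-\alpha$, where $z_{1-\alpha/2}$ is the normal quantile. For symmetric $G$, one can always take $\bar\rho=1$.

The rate in Theorem 1 cannot be improved with the data that the estimator uses.

**Proposition 4.** Let $n\ge m\ge16$ be integers and $N=3n$. Consider any estimator that uses only $H$ and the values $(y_i,x_i,s_i)$ of individuals on sampled links. There is a model satisfying Assumptions 1 and 2, with $K=2$, $\beta=1$, $\gamma=0$, $\lambda\in[0,1]$, $n$ sampled links and $n^*\ge m$, in which its error is at least $\frac1{32}\min(1,\sqrt n/m)$ with probability at least $1/4$.

## 3 Theory for nonlinear social network models

### 3.1 Setup

Now let each individual have their own unknown response function:

$$y_i=f_i\Big(x_i+\lambda\sum_jg_{ij}y_j\Big). \tag{5}$$

This is the equilibrium condition when $i$ chooses $y_i$ to maximise $y_i(x_i+\lambda\sum_jg_{ij}y_j)$ minus a personal cost. The dose $x_i$ is a subsidy per unit of activity, and $\lambda$ is the subsidy equivalent of one unit of a neighbour's activity. We treat $f_1,\dots,f_N$ as fixed. They may be related in any way to each other, to $G$ and to $H$.

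**Assumption 3 (smooth responses).**

- **A:** $G$ is symmetric and $\lambda\ge0$. Each $f_i:\mathbb R\to[0,1]$ is continuously differentiable, with $0\le f_i'\le L_i\le K$ and $\lambda L_id_i\le\rho<1$.
- **B:** There are known levels $0\le b_0<b_1\le1$, and a possibly unknown $\tau>0$, such that $f_i(-\tau)\le b_0$ and $f_i(\tau)\ge b_1$ for all $i$.
- **C:** The pairs $(x_i,z_i)$ are i.i.d. The dose $x_i$ has the logistic distribution function $\Lambda(t)=1/(1+e^{-t})$. Given $x_i$, the label $z_i$ is $1$ with probability $\Lambda(x_i)$ and $-1$ otherwise.
- **D:** The researcher observes $s_j=\sum_kg_{kj}z_k+\nu_j$, where $E(\nu\mid x,z)=0$ and $\|E(\nu\nu'\mid x,z)\|\le K$.

Part A makes the equilibrium unique. Part C describes an experiment with a high arm and a low arm, chosen by a fair coin, with random doses in each arm. The scale of the doses is simply the unit in which $\lambda$ is measured. In an unweighted network, $s_j$ is the number of $j$'s friends in the high arm minus the number in the low arm.

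### 3.2 A count-based estimator

Imagine holding $j$'s outcome at a level $b$. For everyone else, a unit increase in $b$ is the same as an increase of $\lambda g_{kj}$ in each dose $x_k$. So $\lambda$ is the ratio of the responses of $y_i$ to these two changes.

The experiment does not hold anyone's outcome fixed. However, $j$'s dose moves $y_j$ through every level in $[b_0,b_1]$. Also, the effect of $j$'s dose on $i$ equals the effect of $i$'s dose on $j$. Together, these facts let us recover averages of both responses.

Choose a continuous probability density $\omega$ on $\mathbb R$ that vanishes outside $[b_0,b_1]$. Let $\bar b$ be its mean, $\Omega$ its distribution function, and $\Gamma(b)=\int_{-\infty}^b\Omega$. With $u_i=\Lambda(x_i)$, define the observable variables

$$\psi_i=2u_i-1,\qquad \eta_i=\frac{3\psi_i-z_i}{2},$$

$$P_j=\frac{\Omega(y_j)-u_j}{u_j(1-u_j)},\qquad R_j=\frac{\Gamma(y_j)-u_j(y_j-\bar b)}{u_j(1-u_j)}.$$

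Despite their denominators, $P_j$ and $R_j$ are bounded.

**Proposition 5.** Make Assumptions 1 and 3. For all $i\ne j$,

$$E[\psi_iP_j]=\lambda\,E\big[s_j(y_i-\eta_iR_j)\big]\qquad\text{and}\qquad E\big[s_j(y_i-\eta_iR_j)\big]\ge c\,g_{ij}.$$

The moment is again valid for every pair and informative for every true link. The researcher need not know which pairs are true links.

**Theorem 2.** Make Assumptions 1 and 3, with $n^*>0$. Then

$$\hat\lambda=\frac UV,\qquad U=\sum_{i,j}h_{ij}\psi_iP_j,\qquad V=\sum_{i,j}h_{ij}s_j(y_i-\eta_iR_j),$$

satisfies the bound (4). Suppose also that $\nu=0$, that each individual has at most $K$ true links, and that $n^*/N$ and $\operatorname{Var}(U-\lambda V)/N$ are bounded away from zero. Then

$$\frac{V(\hat\lambda-\lambda)}{\sqrt{\operatorname{Var}(U-\lambda V)}}\xrightarrow{d}N(0,1).$$

The model has $N$ unknown functions and an unknown network, and the data contain one outcome per individual. Nevertheless, one named friend per person and the counts give the rate $N^{-1/2}$ in an unweighted network. The density $\omega$ is fixed, so there is no bandwidth to shrink.

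## 4 Extension – discrete choices and multiple equilibria

Adoption decisions are discontinuous, and strong complementarities can generate many equilibria. We keep model (5), interpret $-x_i$ as a price, and change the design.

**Assumption 4 (adoption game).**

- **A:** $G$ has entries in $\{0,1\}$ and may be directed. For a known $\bar\lambda>0$, we have $\lambda\in[0,\bar\lambda]$.
- **B:** Each $f_i:[-\infty,\infty)\to[0,1]$ is non-decreasing, and constant on $[0,\infty)$. Either $y$ is always the least solution of (5), or it is always the greatest.
- **C:** Offers are i.i.d. The good is unavailable ($x_i=-\infty$) with probability $p_0$ and free ($x_i=0$) with probability $p_1$. With probability $p_2=1-p_0-p_1$, the price $-x_i$ is standard exponential. All three probabilities are positive.
- **D:** Among the individuals $k$ with $g_{kj}=1$, the researcher observes the number $d_j^F$ who get the good free and the number $d_j^P$ who face a positive finite price.

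Least and greatest solutions exist by Tarski's theorem. Part B implies that neighbours do not affect the choice of someone who gets the good free or cannot obtain it. The bound $\bar\lambda$ may be arbitrarily large.

Measure individual $i$'s responsiveness by

$$\delta_i=f_i(0)-f_i(-\infty),\qquad \pi_i=f_i(0)-\int_0^\infty f_i(-t)e^{-t}\,dt,$$

and let $n^\dagger=\sum_{i,j}h_{ij}g_{ij}\pi_i\delta_j$.

**Example – village, threshold adoption.** Villager $i$ adopts if the price is at most $\theta_i+\lambda\sum_jg_{ij}y_j$, where the valuation $\theta_i\ge0$ is unknown. The least equilibrium is the end point of a cascade that starts with no adopters. Here $\delta_i=1$ and $\pi_i=e^{-\theta_i}$. With bounded valuations, $n^\dagger$ has the same order as $n^*$.

The exponential distribution is memoryless. Cutting a price by $a$, with a floor at zero, is therefore equivalent to moving some probability from the priced arm to the free arm. The likelihood ratio for making this cut for all of $j$'s neighbours depends only on the counts:

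$$W_j(a)=e^{-a\,d_j^P}\Big(1+\frac{p_2}{p_1}(1-e^{-a})\Big)^{d_j^F}.$$

We look for the price cut that has the same effect on others as adoption by $j$. For a candidate value $\ell$, define

$$\zeta_j=\frac{\mathbf 1\{x_j=0\}}{p_1}-\frac{\mathbf 1\{x_j=-\infty\}}{p_0},\qquad \xi_j(\ell)=\zeta_j\,W_j\big(\ell(1-y_j)\big).$$

**Proposition 6.** Make Assumptions 1 and 4. For all $i\ne j$ and $\ell\in[0,\bar\lambda]$,

$$E[y_i\xi_j(\lambda)]=0\qquad\text{and}\qquad(\lambda-\ell)\,E[y_i\xi_j(\ell)]\ge c\,g_{ij}\pi_i\delta_j(\lambda-\ell)^2 .$$

**Theorem 3.** Make Assumptions 1 and 4, with $n^\dagger>0$. Let $\hat\lambda$ minimise $\big|\sum_{i,j}h_{ij}y_i\xi_j(\ell)\big|$ over $\ell\in[0,\bar\lambda]$. For every $t>0$,

$$\Pr\Big(|\hat\lambda-\lambda|>t\,\frac{\sqrt n}{n^\dagger}\Big)\le\frac C{t^2}+\frac{Cn^{3/2}}{(n^\dagger)^2},$$

where $C$ depends only on $K$, $\bar\lambda$, $p_0$ and $p_1$.

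The error is $O_p(n^{-1/2})$ when $n^\dagger/n$ is bounded away from zero. No weak dependence condition is needed. One offer may change the choices of much of the population, but at the true $\lambda$ the moments of distant pairs are exactly uncorrelated.

## 5 Conclusion

In the models above, an individual's outcome affects others in the same way as a change in their neighbours' treatments. Under a suitable random design, counts reveal the average effect of that change without revealing who the neighbours are. Researchers can therefore estimate endogenous spillovers without modelling how links form or how they are reported.

The approach has limits. Treatment must not change links, and counts must be unbiased, or exact in Section 4. The coefficient $\lambda$ is common to all individuals, and the nonlinear models exclude contextual effects. The constants in Theorems 2 and 3 can grow exponentially with the range of valuations and spillovers relative to the dispersion of doses. We have not studied finite-sample performance. Efficient weighting, and variance estimation for the nonlinear estimators on a single network, remain open.

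# Appendix

## A1 Proofs for linear models

A matrix whose absolute row and column sums are at most $K$ has operator norm at most $K$ on every $\ell_q$. Write the reduced form of (1) as

$$y=\mu+J\tilde x,\qquad J=M(\beta I+\gamma G),\qquad \mu=pJ\mathbf 1+M\epsilon .$$

The vector $\mu$ is independent of $\tilde x$, and $JG=GJ$.

**Proof of Proposition 1.** We have $E[(Gy)_i\tilde x_j]=\sigma^2(GJ)_{ij}$ and $E[y_is_j]=\sigma^2(JG)_{ij}$, which are equal. Both sides of the second identity equal $\sigma^2g_{ij}$. To obtain (2), multiply row $i$ of (1) by $\tilde x_j$, take expectations, and substitute the two identities. ∎

**Lemma A1.** For fixed matrices $A$ and $D$, we have $E(y'AD\tilde x\mid\epsilon)=\sigma^2\langle A,JD'\rangle$ and

$$\operatorname{Var}(y'AD\tilde x\mid\epsilon)\le\max(2,\kappa)\,\sigma^2\|D\|^2\,E\big(\|A'y\|^2\mid\epsilon\big).$$

The same holds with $\tilde x$ in place of $y$ and $I$ in place of $J$.

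*Proof.* The statistic is $a'\tilde x+\tilde x'Q\tilde x$, with $a=D'A'\mu$ and $Q=J'AD$. Its conditional mean is $\sigma^2\operatorname{tr}Q=\sigma^2\langle A,JD'\rangle$.

Given $\epsilon$, the terms $a_j\tilde x_j+Q_{jj}\tilde x_j^2$ and the terms $(Q_{jk}+Q_{kj})\tilde x_j\tilde x_k$ for $j<k$ are mutually uncorrelated. A term of the first kind has variance at most

$$\big(|a_j|\sigma+|Q_{jj}|\sigma^2\sqrt{\kappa-1}\big)^2\le\kappa\big(\sigma^2a_j^2+\sigma^4Q_{jj}^2\big).$$

A term of the second kind has variance at most $2\sigma^4(Q_{jk}^2+Q_{kj}^2)$. With $\|\cdot\|_F$ the Frobenius norm, this gives

$$\operatorname{Var}(a'\tilde x+\tilde x'Q\tilde x\mid\epsilon)\le\max(2,\kappa)\,\sigma^2\big(\|a\|^2+\sigma^2\|Q\|_F^2\big). \tag{A-1}$$

Finally, $\|a\|\le\|D\|\|A'\mu\|$ and $\|Q\|_F\le\|D\|\|A'J\|_F$, while $E(\|A'y\|^2\mid\epsilon)=\|A'\mu\|^2+\sigma^2\|A'J\|_F^2$. For the last claim, take $\mu=0$ and $J=I$. ∎

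**Lemma A2.** Suppose $EU=\lambda EV$, $|EV|\ge cn^*>0$, and $U$ and $V$ have variances at most $Cn$. Then $U/V$ satisfies (4).

*Proof.* By Chebyshev's inequality, $|V|\ge cn^*/2$ except with probability at most $Cn/(n^*)^2$. When this holds, $|U/V-\lambda|\le2|U-\lambda V|/(cn^*)$. Apply Chebyshev's inequality to $U-\lambda V$, which has mean zero. ∎

**Proof of Theorem 1.** Take $U=y'H\tilde x$ and $V=y'Hs$. Since $\gamma=0$ and $H$ has zero diagonal, (2) gives $EU=\lambda EV$. Moreover, $EV=\beta\sigma^2\langle H,MG\rangle$. If $\lambda\ge0$, then $MG=\sum_{r\ge0}\lambda^rG^{r+1}\ge G$ entrywise, so $|EV|\ge|\beta|\sigma^2n^*$.

Minkowski's inequality gives $Ey_i^2\le C$, and hence

$$E\|H'y\|^2\le C\sum_j\Big(\sum_ih_{ij}\Big)^2\le CKn.$$

Apply Lemma A1 with $A=H$, taking $D=I$ and then $D=G'$. The conditional means do not depend on $\epsilon$, so $y'H\tilde x$ and $y'HG'\tilde x$ have variances at most $Cn$. The remaining part of $V$ satisfies $E(y'H\nu)^2\le KE\|H'y\|^2$. Lemma A2 completes the proof. For $\lambda<0$, use $|\langle H,MG\rangle|$ in place of $n^*$. ∎

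**Proof of Proposition 2.** Divide the three equations by $N$. By Proposition 1, their coefficient matrix has expectation $N^{-1}E[Z'(Gy,x,Gx)]$, and the true parameters solve the expected equations. By Lemma A1 and Assumption 2-C, each coefficient and each left side has variance $O(1/N)$. The coefficient matrix therefore has a bounded inverse with probability tending to one, and the residual at the true parameters is $O_p(N^{-1/2})$. ∎

**Proof of Proposition 3.** Here $\sum_i\mu_i^4\le CN$, so $E\|H'y\|^2\le CN$. By Lemma A1, $y'Hs\neq0$ with probability tending to one. On that event,

$$(y'Hs)(\hat\lambda-\lambda)=y'H(I-\lambda G')\tilde x=a'\tilde x+\tilde x'Q\tilde x,$$

where $a=(I-\lambda G)H'\mu$ and $Q$ is the symmetric part of $J'H(I-\lambda G')$. The right side has mean zero.

We use Theorem 1 of Kelejian and Prucha (2001). It states that a standardised linear-quadratic form in independent centred variables is asymptotically normal if, for some $\varepsilon>0$:

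- the variables have bounded moments of order $4+\varepsilon$;
- $Q$ is symmetric with bounded absolute column sums;
- $N^{-1}\sum_i|a_i|^{2+\varepsilon}$ is bounded;
- the variance divided by $N$ is bounded away from zero.

All four conditions hold with $\varepsilon=2$.

Lemma A1 gives $v_N^2\le\max(2,\kappa)\sigma^2(1+\bar\rho)^2E\|H'y\|^2$. In particular, $E\|H'y\|^2\ge cN$. Up to a constant, $\|H'y\|^2$ is itself a linear-quadratic form, and (A-1) bounds its variance by $CN$. Hence $\|H'y\|^2/E\|H'y\|^2\to1$ in probability, which gives the coverage claim. For symmetric $G$, $\lambda\|G\|$ is the spectral radius of $\lambda G$, which is below one. ∎

**Proof of Proposition 4.** Form $n$ disjoint triples $(i,j,k)$, each with the single sampled link $h_{ij}=1$. Let $q=\min(1,2m/n)$. Independently across triples, the single true link is $g_{ij}=1$ with probability $q$, and $g_{kj}=1$ otherwise. Treatments are Bernoulli$(1/2)$ and $\nu=0$. The $\epsilon_i$ are independent standard normal, and $\epsilon_j=\epsilon_k=0$. Since $G^2=0$, every realisation satisfies the assumptions with $K=2$.

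In each triple, $y_j=x_j$ and $s_i=0$. The data therefore reduce to $(x_i,x_j,s_j)$, whose law does not depend on $\lambda$, and

$$y_i-x_i=\lambda g_{ij}x_j+\epsilon_i.$$

Given $(x_i,x_j,s_j)$, the probability that $g_{ij}=1$ is at most $q/(q+(1-q)/2)\le2q$.

Compare $\lambda=\delta$ with $\lambda=0$, where $\delta=\frac1{16}\min(1,\sqrt n/m)$. The $\chi^2$ divergence for one triple is at most $4q^2(e^{\delta^2}-1)\le8q^2\delta^2$. The Kullback–Leibler divergence for the whole sample is thus at most $8nq^2\delta^2\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

So, for one of the two values of $\lambda$, the error is at least $\delta/2$ with probability at least $3/8$, averaged over $G$. Chebyshev's inequality gives $\Pr(n^*<m)\le2/m\le1/8$. Hence some $G$ with $n^*\ge m$ has error probability at least $1/4$. ∎

## A2 Proofs for smooth nonlinear models

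We begin with three facts.

*Symmetry.* The best-response map is a contraction with modulus $\rho$ in the maximum norm. By the implicit function theorem, its fixed point $y(x)$ is continuously differentiable. Let $F$ be the diagonal matrix of the $f_i'$, evaluated at the equilibrium indices. Then

$$\frac{\partial y}{\partial x'}=(I-\lambda FG)^{-1}F=\sum_{r\ge0}\lambda^r(FG)^rF .$$

Each term is symmetric and non-negative. The Jacobian is bounded entrywise by the matrix $\bar J$ obtained on replacing $F$ by $\operatorname{diag}(L_i)$. This matrix is symmetric, with row sums at most $K/(1-\rho)$. The same statements hold for the network with any individual deleted.

*Boundedness.* Let $\tau'=\tau+\lambda K$. If $x_j\le-\tau'$, then $y_j\le b_0$ whatever the other outcomes are, so

$$P_j=-\frac1{1-u_j},\qquad R_j=-\frac{y_j-\bar b}{1-u_j}.$$

If $x_j\ge\tau'$, then $y_j\ge b_1$ and $\Gamma(y_j)=y_j-\bar b$, so $P_j=1/u_j$ and $R_j=(y_j-\bar b)/u_j$. In between, $u_j(1-u_j)\ge\Lambda'(\tau')$. Thus $P_j$ and $R_j$ are bounded by $C$. For fixed $x_j$, they are also $C$-Lipschitz in $y_j$ over its attainable values.

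*Integration by parts.* Write $\partial_k$ for the derivative in $x_k$. Since $\Lambda''=-(2\Lambda-1)\Lambda'$, any bounded, continuously differentiable $\phi$ with bounded derivatives satisfies

$$E[\partial_k\phi]=E[\psi_k\phi]. \tag{A-2}$$

**Proof of Proposition 5.** Fix $i\ne j$. Write $t=x_j$, $w=x_{-j}$, $g=(g_{kj})_{k\ne j}$ and $\partial_g=\sum_kg_{kj}\partial_k$.

*Step 1: delete $j$.* Let $Y(w)$ be the equilibrium at doses $w$ when $j$ is deleted. By uniqueness, $y_{-j}=Y(w+\lambda y_jg)$. Define $A(b,w)=Y_i(w+\lambda bg)$. Then

$$y_i=A(y_j,w),\qquad\partial_bA=\lambda\,\partial_gA. \tag{A-3}$$

Let $\bar A(w)=\int\omega(b)A(b,w)\,db$. Since $\Lambda'=\Lambda(1-\Lambda)$,

$$\bar P(w):=E(P_j\mid w)=\int\big[\Omega(y_j)-\Lambda(t)\big]dt,$$

$$\bar R(w):=E(R_j\mid w)=\int\big[\Gamma(y_j)-\Lambda(t)(y_j-\bar b)\big]dt .$$

These integrands and their derivatives in $w$ are bounded by $C\Lambda'(t)$. We may therefore differentiate under the integrals, and (A-2) applies to $\bar A$, $\bar P$ and $\bar R$.

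*Step 2: two pointwise identities.* As $t$ increases, $y_j$ passes from at most $b_0$ to at least $b_1$. Use symmetry, then (A-3), then the substitution $b=y_j(t,w)$:

$$\partial_i\bar P=\int\omega(y_j)\,\partial_iy_j\,dt=\int\omega(y_j)\,\partial_ty_i\,dt=\int\omega(b)\,\partial_bA(b,w)\,db=\lambda\,\partial_g\bar A. \tag{A-4}$$

Next use symmetry and integrate by parts in $t$. The boundary terms vanish because $\Omega(y_j)-\Lambda(t)\to0$ as $t\to\pm\infty$. With the same substitution,

$$\partial_i\bar R=\int\big[\Omega(y_j)-\Lambda(t)\big]\partial_ty_i\,dt=\int\big[\Lambda'(t)-\omega(y_j)\,\partial_ty_j\big]y_i\,dt=E(y_i\mid w)-\bar A. \tag{A-5}$$

*Step 3: take expectations.* Let $\bar s=E(s_j\mid x)=\sum_kg_{kj}\psi_k$, which is a function of $w$. By (A-2) and (A-4),

$$E[\psi_iP_j]=E[\partial_i\bar P]=\lambda E[\partial_g\bar A].$$

By (A-2) and (A-5),

$$E[\partial_g\bar A]=E[\bar s\bar A]=E[\bar sy_i]-E[\bar s\,\partial_i\bar R].$$

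Apply (A-2) to $\bar s\bar R$, noting that $\partial_i\bar s=g_{ij}(1-\psi_i^2)/2$. This gives

$$E[\bar s\,\partial_i\bar R]=E\Big[\Big(\psi_i\bar s-\tfrac12g_{ij}(1-\psi_i^2)\Big)R_j\Big].$$

Given $x$, the labels are independent with means $\psi_k$ and variances $1-\psi_k^2$. Since $\eta_i=\psi_i-(z_i-\psi_i)/2$,

$$E(\eta_is_j\mid x)=\psi_i\bar s-\tfrac12g_{ij}(1-\psi_i^2).$$

Therefore $E[\partial_g\bar A]=E[s_j(y_i-\eta_iR_j)]$, which proves the identity.

*Step 4: relevance.* All derivatives of $Y_i$ are non-negative, so $\partial_gA\ge g_{ij}\partial_iA$. For $b\in[0,1]$, the function $A$ rises from at most $b_0$ to at least $b_1$ as $x_i$ goes from $-\tau'$ to $\tau'$. Hence $E[\partial_iA]\ge(b_1-b_0)\Lambda'(\tau')$. Integrating against $\omega$ gives the inequality. ∎

**Proof of Theorem 2.** Proposition 5 gives $EU=\lambda EV$ and $EV\ge cn^*$. To apply Lemma A2, it remains to bound the variances.

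Reporting errors add to $V$ a term $\sum_j\nu_jq_j$, where $q_j$ is a function of $(x,z)$ and $|q_j|\le C\sum_ih_{ij}$. Its second moment is at most $Cn$, so we may take $\nu=0$.

The Efron–Stein inequality states that a square-integrable function $T$ of independent variables satisfies $\operatorname{Var}T\le\frac12\sum_kE(T-T^{(k)})^2$, where $T^{(k)}$ is computed after redrawing the $k$th variable (Boucheron et al., 2013, Theorem 3.1).

Redraw $(x_k,z_k)$, and let $\Delta_k$ be the absolute change in $x_k$. A summand $(i,j)$ of $U$ or $V$ changes by at most $C$ if $k\in\{i,j\}$. Otherwise it changes by at most

$$C\big[g_{kj}+(\bar J_{ik}+\bar J_{jk})\Delta_k\big]. \tag{A-6}$$

Let $v_i=\sum_j(h_{ij}+h_{ji})$. The total change is at most $C[v_k+(Gv)_k+(\bar Jv)_k\Delta_k]$. Both variances are therefore at most

$$C\big(\|v\|^2+\|Gv\|^2+\|\bar Jv\|^2\big)\le C\|v\|^2\le Cn.$$

This proves (4).

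For normality, let $T=U-\lambda V$. For $r\ge1$, let $y^r$ be the $r$th best-response iterate starting from zero, and let $T_r$ be $T$ computed with $y^r$ in place of $y$. Then $\max_i|y_i^r-y_i|\le\rho^r$, so each summand of $T-T_r$ is at most $C\rho^r$ in absolute value. By induction, the Jacobian of $y^r$ is bounded by $\bar J$, so (A-6) also holds for $T_r$.

Fix $r_0\ge1$ and redraw $(x_k,z_k)$. At most $C(K+1)^{r_0}$ summands have an endpoint within distance $r_0$ of $k$ in $G$. For the others, use (A-6) and the fact that $\bar J_{ik}$ sums to at most $C\rho^{r_0}$ over $i$ at distance greater than $r_0$ from $k$. The Efron–Stein inequality gives

$$\operatorname{Var}(T-T_r)\le CN\big[(K+1)^{2r_0}\rho^{2r}+\rho^{2r_0}\big].$$

Letting first $r$ and then $r_0$ grow shows that $\sup_N\operatorname{Var}(T-T_r)/N\to0$ as $r\to\infty$.

For fixed large $r$, $T_r$ is a sum of $O(N)$ bounded variables with a dependency graph of bounded degree, and its variance is at least $cN$. Such sums are asymptotically normal after standardisation (Baldi and Rinott, 1989). Since $ET=0$, letting $r\to\infty$ gives $T/\sqrt{\operatorname{Var}T}\xrightarrow{d}N(0,1)$. Finally, $V(\hat\lambda-\lambda)=T$ whenever $V\neq0$, which has probability tending to one. ∎

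## A3 Proofs for discrete choices

By Tarski's theorem, least and greatest solutions of (5) exist and are non-decreasing in the doses. Monotone functions are Lebesgue measurable, so the expectations below are well defined.

Let $\mathcal S_j=\{j\}\cup\{k:g_{kj}=1\}$. Let $E_j$ denote expectation over the offers in $\mathcal S_j$, holding the others fixed. Whenever $\zeta_j\ne0$, Assumption 4-B gives $y_j=f_j(x_j)$. Thus $\xi_j(\ell)$ depends only on the offers in $\mathcal S_j$. It and its first two derivatives in $\ell$ are bounded by $C$.

**Proof of Proposition 6.** We prove both claims with $E_j$ in place of $E$.

Let $g=(g_{kj})_{k\neq j}$. Let $Y(w)$ be the selected (least or greatest) solution at doses $w$ when $j$ is deleted. It depends on $w$ only through $\min(w,0)$.

Suppose $x_j\in\{0,-\infty\}$ and let $b=f_j(x_j)$. The solutions of (5) are exactly the vectors with $y_j=b$ whose other entries solve the reduced system at doses $x_{-j}+\lambda bg$. Hence $y_{-j}=Y(x_{-j}+\lambda bg)$.

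For $a\ge0$, consider the law of $\min(x_k+a,0)$. By memorylessness, its density relative to the law of $x_k$ is

- $1$ at $-\infty$;
- $e^{-a}$ on $(-\infty,0)$;
- $1+(p_2/p_1)(1-e^{-a})$ at $0$.

The product of these densities over $k$ with $g_{kj}=1$ is $W_j(a)$.

Let $\phi$ be a bounded function of $y_{-j}$ and the offers outside $\mathcal S_j$. Let $m_\phi(a)$ be its $E_j$-expectation when $y_{-j}$ is replaced by $Y(x_{-j}+ag)$. Conditional on $x_j\in\{0,-\infty\}$, the mean of $\phi\,W_j(\ell(1-b))$ is then $m_\phi(\lambda b+\ell(1-b))$. Therefore

$$E_j[\phi\,\xi_j(\ell)]=m_\phi\big(\ell+(\lambda-\ell)f_j(0)\big)-m_\phi\big(\ell+(\lambda-\ell)f_j(-\infty)\big). \tag{A-7}$$

At $\ell=\lambda$ this is zero for every such $\phi$, which gives the first claim.

Now take $\phi=y_i$. Then $m_\phi$ is non-decreasing. The two arguments in (A-7) lie in $[0,\bar\lambda]$ and differ by $(\lambda-\ell)\delta_j$. It remains to show that, if $g_{ij}=1$ and $0\le a<a'\le\bar\lambda$,

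$$m_\phi(a')-m_\phi(a)\ge c\,\pi_i(a'-a).$$

By monotonicity, it suffices to raise the shift from $a$ to $a'$ in coordinate $i$ alone. Fix the other coordinates, and let $\chi(t)$ be $Y_i$ as a function of $i$'s shifted dose. The mean of $Y_i$ rises by

$$p_2(e^{-a}-e^{-a'})\Big[\chi(0)-\int_0^\infty\chi(-t)e^{-t}dt\Big].$$

We have $\chi(0)=f_i(0)$ and $\chi(-t)\le f_i(\bar\lambda K-t)$. As $f_i$ is constant on $[0,\infty)$, the bracket is at least $e^{-\bar\lambda K}\pi_i$. The claim follows with $c=p_2e^{-\bar\lambda(K+1)}$. ∎

**Proof of Theorem 3.** Define

$$T(\ell)=\sum_{i,j}h_{ij}y_i\xi_j(\ell),\qquad\bar T(\ell)=\sum_{i,j}h_{ij}E_j[y_i\xi_j(\ell)],\qquad D=T-\bar T.$$

By the previous proof, for every realisation of the offers,

$$\bar T(\lambda)=0,\qquad|\bar T(\ell)|\ge c\,n^\dagger|\ell-\lambda|. \tag{A-8}$$

*Step 1: $E[T(\lambda)^2]\le Cn$.* Let $U_j=\xi_j(\lambda)\sum_ih_{ij}y_i$. These variables are bounded, and at most $n$ of them are not identically zero.

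Suppose $\mathcal S_j\cap\mathcal S_{j'}=\emptyset$ and $h_{jj'}=0$. Then $\phi=U_{j'}\sum_ih_{ij}y_i$ depends only on $y_{-j}$ and the offers outside $\mathcal S_j$. So (A-7) gives $E[U_jU_{j'}]=0$. For each $j$, these conditions fail for at most $(K+1)^2+K$ indices $j'$. The bound follows.

*Step 2: total influence.* This step adapts the standard bound for monotone Boolean functions (O'Donnell, 2014, Chapter 2). Let $I_{ik}$ be the expected absolute change in $y_i$ when $x_k$ is redrawn. Monotonicity gives

$$I_{ik}\le E(y_i\mid x_k=0)-E(y_i\mid x_k=-\infty)=E[y_i\zeta_k].$$

The $\zeta_k$ are orthogonal, each with variance $1/p_0+1/p_1$. Bessel's inequality therefore gives $\sum_kI_{ik}^2\le1/p_0+1/p_1$.

Let $\mathcal S$ be the union of the sets $\mathcal S_j$ over sampled links $(i,j)$. It has at most $(K+1)n$ members. By the Cauchy–Schwarz inequality, $\sum_{k\in\mathcal S}I_{ik}\le C\sqrt n$ for every $i$.

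*Step 3: $E\sup_\ell|D'(\ell)|^2\le Cn^{3/2}$.* Fix $\ell$ and $r\in\{1,2\}$. The $r$th derivative of $D$ is the sum, over sampled links $e=(i,j)$, of the bounded variables

$$X_e=y_i\xi_j^{(r)}(\ell)-E_j\big[y_i\xi_j^{(r)}(\ell)\big].$$

There are at most $Cn$ pairs $e=(i,j)$ and $e'=(i',j')$ with $\mathcal S_j\cap\mathcal S_{j'}\neq\emptyset$.

For any other pair, let $X_{e'}^*$ be $X_{e'}$ computed after redrawing the offers in $\mathcal S_j$. Since $E_jX_e=0$, we have $E[X_eX_{e'}^*]=0$. The redraw leaves $\xi_{j'}$ unchanged. Redrawing one offer at a time therefore gives

$$|E[X_eX_{e'}]|\le C\,E|X_{e'}-X_{e'}^*|\le C\sum_{k\in\mathcal S_j}I_{i'k}.$$

Each $k$ lies in $\mathcal S_j$ for at most $K(K+1)$ sampled links $e$. By Step 2, summing over $e$ gives at most $C\sqrt n$ for each $e'$. Hence $E[D^{(r)}(\ell)^2]\le Cn^{3/2}$. The claim follows from

$$\sup_\ell|D'(\ell)|^2\le C\int_0^{\bar\lambda}\big(D'(\ell)^2+D''(\ell)^2\big)\,d\ell.$$

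*Step 4: conclusion.* We have $|T(\hat\lambda)|\le|T(\lambda)|$ and $D(\lambda)=T(\lambda)$. By (A-8),

$$c\,n^\dagger|\hat\lambda-\lambda|\le|T(\hat\lambda)|+|D(\hat\lambda)|\le2|T(\lambda)|+|\hat\lambda-\lambda|\sup_\ell|D'(\ell)|.$$

By Step 3, the supremum is at most $cn^\dagger/2$ except with probability at most $Cn^{3/2}/(n^\dagger)^2$. When this holds, $|\hat\lambda-\lambda|\le4|T(\lambda)|/(cn^\dagger)$. Step 1 and Chebyshev's inequality complete the proof. ∎
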